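# A Short Proof of Global Convergence for a Hybrid Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaelo proved that his hybrid conjugate gradient method, with the weak Wolfe line search, satisfies $\liminf_k\|g_k\|=0$ when the objective is bounded below on the initial level set and has a Lipschitz continuous gradient near that set. We give a simpler proof under the same assumptions. It rests on the fact that a positive sequence tending to zero must decrease infinitely often. The proof is direct, sums no series, and needs neither the Zoutendijk condition nor a growth estimate for the search directions.

**Key words:** *hybrid conjugate gradient method, weak Wolfe conditions, global convergence*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient method for the problem

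$$\min\{f(x):x\in\mathbb{R}^n\} \tag{1.1}$$

starts at a point $x_0$ and takes the steps

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and all norms are Euclidean.

The method is determined by the parameter $\beta_k$. Two classical choices are those of Fletcher and Reeves [5] and of Dai and Yuan [2],

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Hybrid methods switch between several such formulas; see [3] and the survey [6]. Our subject is the hybrid of Kaelo [7]. Its step lengths $\alpha_k>0$ satisfy the weak Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k \tag{1.4}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

where $0<\delta<\sigma<1$.

The main result of [7], Theorem 3.4 there, states that $\liminf_k\|g_k\|=0$ if $f$ is bounded below on the initial level set and $g$ is Lipschitz continuous in a neighborhood of that set. Its proof is that of Dai and Yuan [2, 3], which is the simplest earlier one we know. One supposes that the gradients stay away from zero and deduces that $\|d_k\|^2/(g_k^Td_k)^2$ grows at most linearly. The divergence of the harmonic series then contradicts the condition of Zoutendijk [13],

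$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{1.6}$$

The same plan appears in Al-Baali's analysis of the Fletcher–Reeves method [1] and in the recent work of Lucambio Pérez and Prudente [8] on vector optimization.

We replace this plan by a comparison of two consecutive iterations. We divide the slope of $f$ along $d_k$ by the height of $f_{k+1}$ above a level just below $\lim_k f_k$. This quotient is positive and tends to zero, so it decreases infinitely often. One line of inequalities bounds the gradient whenever it decreases.

Section 2 recalls the method and Section 3 gives the proof. Section 4 compares it with the earlier proofs, and Section 5 concludes.

## 2 Description of the Method

Building on the parameters of Yueting and Mingyuan [12] and of Dai and Wen [4], Kaelo fixes $\mu>1$ and takes

$$\beta_k=\frac{N_k}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad
N_k=\begin{cases}\|g_k\|^2-\dfrac{\|g_k\|}{\|g_{k-1}\|}\,g_k^Tg_{k-1}, & 0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\[2mm] \|g_k\|^2, & \text{otherwise.}\end{cases} \tag{2.1}$$

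The first numerator is that of Wei, Yao and Liu [10]. By the Cauchy–Schwarz inequality, $0\le N_k\le\|g_k\|^2$ in both cases.

**Algorithm 2.1** (Kaelo [7]).

1. Choose $x_0\in\mathbb{R}^n$, $\mu>1$, $0<\delta<\sigma<1$ and a tolerance $\epsilon\ge0$. Put $k=0$.
2. Stop if $g_k=0$ or $\|g_k\|<\epsilon$.
3. Form $d_k$ from (1.3) and (2.1).
4. Take any $\alpha_k>0$ satisfying (1.4) and (1.5), and form $x_{k+1}$ from (1.2).
5. Increase $k$ by one and return to Step 2.

Throughout, we put

$$p_k=-g_k^Td_k,\qquad c=1-\frac1\mu>0.$$

The two bounds in the next lemma are known [7]. The second goes back to [2], where it is an equality for $\beta_k^{DY}$. We derive both from a single inequality.

**Lemma 2.2.** *The directions of Algorithm 2.1 are well defined, and*

$$p_k\ge c\|g_k\|^2>0\quad(k\ge0),\qquad 0\le\beta_k\le\frac{p_k}{p_{k-1}}\quad(k\ge1). \tag{2.2}$$

*Proof.* We use induction, starting from $p_0=\|g_0\|^2$. If $p_{k-1}>0$, then (1.5) gives $d_{k-1}^Ty_{k-1}\ge(1-\sigma)p_{k-1}>0$. Hence $\beta_k$ is defined and nonnegative, and

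$$\mu\beta_k|g_k^Td_{k-1}|+\beta_kd_{k-1}^Ty_{k-1}\le\|g_k\|^2.$$

Both terms on the left are nonnegative, so each is at most $\|g_k\|^2$. Now $p_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$ by (1.3). The bound on the first term therefore gives $p_k\ge c\|g_k\|^2$, and the bound on the second gives

$$p_k\ge\beta_k\big(d_{k-1}^Ty_{k-1}-g_k^Td_{k-1}\big)=\beta_kp_{k-1}.\qquad\square$$

## 3 Global Convergence of the Method

Our assumptions are those of [7].

**Assumption 3.1.** *The function $f$ has a finite lower bound on $\mathcal L=\{x\in\mathbb{R}^n:f(x)\le f(x_0)\}$.*

**Assumption 3.2.** *There are a neighborhood $\mathcal N$ of $\mathcal L$ and a constant $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal N$.*

Let

$$s_k=\frac{p_k}{\|d_k\|}>0,\qquad \kappa=\frac{\delta(1-\sigma)}{L}.$$

Thus $s_k$ is the downhill slope of $f$ at $x_k$ in the direction $d_k$. From the line search we need only the classical estimate for one step [9, 11, 13].

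**Lemma 3.3.** *Under Assumption 3.2, every step of Algorithm 2.1 satisfies*

$$f_k-f_{k+1}\ge\kappa s_k^2. \tag{3.1}$$

*Proof.* Since every $p_k$ is positive, (1.4) keeps the iterates in $\mathcal L$. By (1.5) and Assumption 3.2,

$$(1-\sigma)p_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.$$

Hence (1.4) gives $f_k-f_{k+1}\ge\delta\alpha_kp_k\ge\kappa s_k^2$. $\square$

**Theorem 3.4** (Global convergence). *Under Assumptions 3.1 and 3.2, either Algorithm 2.1 stops after finitely many steps, or*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*In particular, it stops whenever $\epsilon>0$.*

*Proof.* Let the algorithm run indefinitely. By (3.1) and Assumption 3.1, $f_k$ decreases to a finite limit $f_*$, and $s_k\to0$. Fix $\eta>0$ and put $F_k=f_k-f_*+\eta\ge\eta$.

The sequence $s_k/F_{k+1}$ is positive and tends to zero, so $s_k/F_{k+1}<s_{k-1}/F_k$ for infinitely many $k$. For each such $k$,

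$$1-\frac{s_k^2}{p_k}
\;=\;\frac{\beta_kd_{k-1}^Td_k}{\|d_k\|^2}
\;\le\;\frac{s_k}{s_{k-1}}
\;<\;\frac{F_{k+1}}{F_k}
\;\le\;1-\frac{\kappa s_k^2}{F_k}. \tag{3.3}$$

Here the equality is the inner product of (1.3) with $d_k/\|d_k\|^2$. The three inequalities come, in order, from the Cauchy–Schwarz inequality with $0\le\beta_k\le p_k/p_{k-1}$, from the choice of $k$, and from (3.1).

The two ends of (3.3) give $\kappa p_k<F_k$, and so $\kappa c\|g_k\|^2<F_k$ by (2.2). This holds infinitely often and $F_k\to\eta$, so $\liminf_k\|g_k\|^2\le\eta/(\kappa c)$. Since $\eta>0$ was arbitrary, (3.2) follows. $\square$

## 4 Comparison with Earlier Proofs

Lemmas 2.2 and 3.3 are the common starting point of our proof and that of [7]. The new part is the proof of Theorem 3.4. In our notation, the argument of [2, 7] passes through the recursion

$$\frac1{s_k^2}\le\frac1{s_{k-1}^2}+\frac1{\|g_k\|^2}. \tag{4.1}$$

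Table 1 shows what becomes of each of its stages.

| Stage | Proof in [2, 7] | Proof in Section 3 |
|---|---|---|
| Line search | Sum (3.1) to obtain (1.6) | Use (3.1) as it stands |
| Directions | Square (1.3), divide by $p_k^2$ and complete a square to obtain (4.1) | Take one inner product and apply Cauchy–Schwarz |
| Growth estimate | Assume $\Vert g_k\Vert\ge\gamma>0$ and sum (4.1) to obtain $s_k^{-2}\le(k+1)/\gamma^2$ | Not needed |
| Conclusion | Invert, sum again, and contradict (1.6) by the harmonic series | A positive sequence tending to zero decreases infinitely often |

*Table 1: The two proofs, after Lemmas 2.2 and 3.3.*

Comparing the consecutive ratios of two sequences is the familiar device behind the ratio comparison test. We have not seen it applied to the slopes and objective values of a conjugate gradient method. The nearest idea we know is in [8], where the decrease of the objective is also used to control the directions. There it bounds the cross term in $\|d_k\|^2$, and the proof of [8, Theorem 4.3] continues through an infinite product, a linear growth bound, the harmonic series and the Zoutendijk condition.

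Our proof uses the sufficient descent bound $p_k\ge c\|g_k\|^2$, which the argument of [2] does not need. This costs nothing for Algorithm 2.1, because that bound is how one shows that $d_k$ is a descent direction. The following remark shows that the idea also works without it.

**Remark 4.1.** Let Assumptions 3.1 and 3.2 hold. Consider any infinite iteration (1.2)–(1.5) with $p_k>0$ and $|\beta_k|\le p_k/p_{k-1}$, such as the Dai–Yuan method. The proof of Lemma 3.3 applies unchanged. With $F_k$ as before, the sequence $s_k^2/F_{k+1}$ decreases at infinitely many indices $k$, and at each of them

$$1-\frac{s_k^2}{\|g_k\|^2}\le\frac{\|d_k+g_k\|^2}{\|d_k\|^2}\le\frac{s_k^2}{s_{k-1}^2}<\frac{F_{k+1}}{F_k}\le1-\frac{\kappa s_k^2}{F_k}.$$

The first inequality is $(\|g_k\|-p_k/\|g_k\|)^2\ge0$, and the second follows from $d_k+g_k=\beta_kd_{k-1}$. Together they amount to the recursion (4.1) of Dai and Yuan. Hence $\kappa\|g_k\|^2<F_k$ infinitely often, and (3.2) follows as above. This recovers the known conclusion for such methods [2, 3], again without summation.

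## 5 Conclusion

We have reproved the global convergence of Kaelo's hybrid method with the weak Wolfe line search, under the original assumptions of a lower bound on the initial level set and a Lipschitz continuous gradient near it. After two standard one-step lemmas, both proved above, the theorem reduces to the single chain (3.3). Like the original theorem, the result concerns the lower limit of $\|g_k\|$ and asserts no rate of convergence.
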